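# Conditioning and complexity of the inductive Thompson mean of positive definite matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inductive Thompson mean of Mostajeran, Da Costa, Van Goffrier, and Sepulchre averages symmetric positive definite matrices using only extreme generalized eigenvalues, and it preserves every linear structure shared by the data. We determine how sensitive this mean is to its data and how hard it is to compute. On data of Hilbert diameter at most $D$, its optimal dimension-free Lipschitz constant in Hilbert's metric is exactly $e^{D/2}$. For $k$ weighted matrices of size $n$, the constant is of order $1$, $1+D$, $e^{D/2}/(1+D)$, or $e^{D/2}$ according as $\min(n,k)$ is $2$, $3$, $4$, or at least $5$, in both the Hilbert and Thompson metrics. We show that the mean can nevertheless be computed in polynomial time. Means of diagonal matrices already encode the values of simple stochastic games, so their approximation is P-hard. Finally, we construct a closed-form mean with the same two-point rule, symmetries, and structure preservation whose Lipschitz constant is at most $5$.

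## 1. Introduction

Averaging is a basic operation on data in the cone $\mathbb S^n_{++}$ of symmetric positive definite (SPD) matrices, with uses ranging from diffusion tensor imaging [19] to brain-computer interfaces [3]. The standard choice is the Riemannian, or Karcher, mean. It is monotone and jointly homogeneous [12], so a relative error in the data produces no larger a relative error in the mean. However, it generally destroys sparsity and Toeplitz structure, which has motivated alternatives adapted to particular structures [5, 11].

Mostajeran, Da Costa, Van Goffrier, and Sepulchre [15] introduced a mean that preserves all linear structures at once, because it lies in the span of the data. It is built from a Thompson geodesic of Nussbaum [17] and involves only extreme generalized eigenvalues. The construction was developed further in [16] and is available in pyRiemann [20].

It is proved in [15] that this mean is continuous, by a compactness argument that gives no modulus. For two matrices, a Lipschitz bound follows from inequalities of Nussbaum and Walsh [18]. We know of no published stability estimate for three or more matrices of size at least three, and of no polynomial-time algorithm. We therefore ask: *how accurately must the data be known in order to determine the mean, and how much work is needed to find it?*

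Our tools have several sources. We use Birkhoff's contraction theorem [6, 13], and our first-order analysis parallels the perturbation theory of Markov chains through ergodicity coefficients [21]. The connection between order-preserving homogeneous maps and games is well established [1, 2]; what is new here is that this particular mean realizes all simple stochastic games. Our algorithm calls recent methods for sup-norm contractions [7, 9]. A hardness result of a different kind, for the Riemannian mean of two succinctly described matrices, appears in [14].

### 1.1. The inductive Thompson mean

Throughout, $n,k\ge2$, and $\le$ is the Loewner order. We write $\operatorname{osc}$ for the largest minus the smallest entry of a vector, or eigenvalue of a symmetric matrix, and $\|\cdot\|$ for the operator norm. If $\alpha\le\beta$ are the extreme eigenvalues of $YX^{-1}$, the Hilbert and Thompson distances are
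$$d_H(X,Y)=\log(\beta/\alpha),\qquad d_T(X,Y)=\max\{\log\beta,-\log\alpha\}.$$
Thus $d_H\le 2d_T$, with equality after a suitable rescaling of $Y$. Nussbaum's geodesic is
$$X*_tY=\frac{\beta^t-\alpha^t}{\beta-\alpha}\,Y+\frac{\beta\alpha^t-\alpha\beta^t}{\beta-\alpha}\,X .$$
Here and below, removable singularities are filled in by continuity. The inductive mean of a finite list is the limit of $X_{i+1}=X_i*_{1/(i+1)}Y_{j(i)}$, where $j(i)$ runs cyclically through the list.

Let $\mathcal Y=(Y_1,\dots,Y_k)$, and let $w_1,\dots,w_k$ be positive rational weights with sum one. We denote by $M_w(\mathcal Y)$ the inductive mean of a list in which $Y_j$ occurs with frequency $w_j$. For $X\in\mathbb S^n_{++}$, let $\alpha_j\le\beta_j$ be the extreme eigenvalues of $Y_jX^{-1}$, and put
$$R_j=\log\frac{\beta_j}{\alpha_j},\qquad m_j(X)=\frac1{L(\alpha_j,\beta_j)},\qquad L(\alpha,\beta)=\int_0^1\alpha^{1-s}\beta^s\,ds.$$
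With $a(R)=R/(e^R-1)$, define
$$F(X)=\sum_jw_jm_j(X)Y_j,\qquad \Gamma(X)=\sum_jw_j\bigl(a(R_j)-\log\alpha_j\bigr).$$
In this notation, the convergence theorem of [15] says that $M_w(\mathcal Y)$ is the unique SPD solution of
$$F(X)=\Gamma(X)\,X.\tag{1.1}$$
It is also shown there that the mean is permutation invariant, equivariant under congruence, and jointly homogeneous, and that $M_w(Y_1,Y_2)=Y_1*_{w_2}Y_2$.

The *diameter* of $\mathcal Y$ is $\max_{i,j}d_H(Y_i,Y_j)$. Let $\kappa^H_{n,k}(D)$ be the least constant such that
$$d_H\bigl(M_w(\mathcal Y),M_w(\mathcal Y')\bigr)\le\kappa^H_{n,k}(D)\max_jd_H(Y_j,Y_j')$$
for all weights $w$ and all $\mathcal Y,\mathcal Y'\in(\mathbb S^n_{++})^k$ of diameter at most $D$. Define $\kappa^T_{n,k}(D)$ in the same way, with $d_T$ on both sides of the inequality. All constants implied by $O(\cdot)$ and $\asymp$ are absolute.

### 1.2. Paper organization and contributions

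In Section 2, we treat (1.1) as a nonlinear eigenvalue problem and prove that $\kappa^H_{n,k}(D)\le e^{D/2}$. In Section 3, we show that this bound is optimal for every $D$, and we determine $\kappa^H_{n,k}$ and $\kappa^T_{n,k}$ up to absolute factors for all $n$ and $k$ (Theorem 3.7). In Section 4, we give a polynomial-time algorithm (Theorem 4.2) and embed simple stochastic games into means of diagonal matrices (Theorem 4.3). In Section 5, we show by an explicit formula that the properties established in [15] force neither the instability nor the need to solve an equation (Theorem 5.1).

## 2. The mean as a nonlinear eigenvector

Besides $a$, we need the functions
$$b(R)=a(R)+R=e^Ra(R),\qquad \theta(R)=\frac{1-a(R)}R .$$
A subscript $j$ denotes evaluation at $R_j$. Direct calculation gives
$$m_j\alpha_j=a_j,\qquad m_j\beta_j=b_j,\qquad d\log L=\theta\,d\log\alpha+(1-\theta)\,d\log\beta.\tag{2.1}$$

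**Lemma 2.1.** *For $R\ge0$, the function $a$ is convex, $-\frac12\le a'\le0$, and*
$$0<a\le1\le b,\qquad \frac1{R+2}\le\theta\le\frac12,\qquad \theta b\le1.$$

*Proof.* We have $a(2r)=r\coth r-r$. The function $r\coth r$ is convex and at least $1$, and its derivative lies in $[0,1]$ for $r\geq 0$. This gives the claims about $a$ and $b$, as well as $\theta\le\frac12$. The inequality $e^R-1\ge R+R^2/2$ gives $\theta\ge1/(R+2)$. Finally, $R\theta b=(1-a)(R+a)=R-a(b-1)\le R$. ∎

Let $\mathcal Y$ have diameter at most $D$. Set $\tau=\tanh(D/4)$ and $T(m)=\sum_jw_jm_jY_j$ for $m\in\mathbb R^k_{>0}$. Hilbert balls are convex, so the cone generated by the data also has diameter at most $D$. Birkhoff's theorem [6, 13] states that a positive linear map whose image has projective diameter at most $D$ contracts Hilbert's metric by the factor $\tau$. Hence
$$d_H(T(m),T(m'))\le\tau\operatorname{osc}(\log m-\log m').\tag{2.2}$$
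Note that $(1+\tau)/(1-\tau)=e^{D/2}$.

**Lemma 2.2.** *The maps $m_j$ and $F$ are order-preserving and homogeneous of degree one, and $F$ is a $\tau$-contraction for $d_H$. The ray of $X=M_w(\mathcal Y)$ is the only eigenray of $F$. At $X$ we have $R_j\le D$, and the eigenvalue $c$ satisfies $c\le\sum_jw_jb_j\le1+D$.*

*Proof.* The numbers $\alpha_j,\beta_j$ are order-reversing and homogeneous of degree $-1$ in $X$, while $L$ is increasing and homogeneous of degree one. This proves the first claim and gives $\operatorname{osc}(\log m(X)-\log m(X'))\le d_H(X,X')$. Contractivity and uniqueness follow from (2.2). Since $X$ lies in the cone generated by the data, $R_j\le D$. Finally, $m_jY_j\le b_jX$. ∎

A normalization of $F$ is used in [15] to obtain existence from Brouwer's theorem. Its contractivity yields a quantitative statement.

**Proposition 2.3** (Projective stability). *If $\mathcal Y$ has diameter at most $D$, then for every $\mathcal Y'$,*
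$$d_H\bigl(M_w(\mathcal Y),M_w(\mathcal Y')\bigr)\le e^{D/2}\max_jd_H(Y_j,Y_j').$$

*Proof.* Let $\epsilon$ be the maximum on the right, and let $\Delta$ be the distance between the means $X$ and $X'$. Primes refer to the data $\mathcal Y'$. Rescaling $Y_j'$ does not change $F'$, so we may assume $Y_j\le Y_j'\le e^\epsilon Y_j$.

Put $m=m(X)$ and $m'=m'(X')$. Since $e^{-\epsilon}m_j(X')\le m_j'\le m_j(X')$, we have $\operatorname{osc}(\log m-\log m')\le\Delta+\epsilon$. Therefore
$$\Delta\le d_H(T(m),T(m'))+d_H(T(m'),T'(m'))\le\tau(\Delta+\epsilon)+\epsilon.$$
Solving for $\Delta$ proves the claim. ∎

To recover the scale of the mean, observe that $\Gamma(e^sX)=\Gamma(X)+s$. Moreover, by Lemma 2.1, the partial derivatives of $a(\log\beta-\log\alpha)-\log\alpha$ with respect to $\log\alpha$ and $\log\beta$ have absolute values summing to one. Thus
$$|\Gamma(X)-\Gamma'(\hat X)|\le d_T(X,\hat X)+\max_jd_T(Y_j,Y_j')\tag{2.3}$$
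for all $X,\hat X\in\mathbb S^n_{++}$.

**Proposition 2.4** (Radial stability). *We have*
$$\kappa^H_{n,k}(D)\le\kappa^T_{n,k}(D)\le2\kappa^H_{n,k}(D)+2D+3.$$

*Proof.* For the first inequality, rescale each $Y_j'$ so that $d_H(Y_j,Y_j')=2d_T(Y_j,Y_j')$, and use $d_H\le2d_T$ for the means.

For the second, let $\epsilon=\max_jd_T(Y_j,Y_j')$, so that $e^{-2\epsilon}F\le F'\le e^{2\epsilon}F$. If $\Lambda$ is the least number with $X'\le\Lambda X$, then $c'X'\le e^{2\epsilon}\Lambda cX$, and hence $c'\le e^{2\epsilon}c$. By symmetry and Lemma 2.2, $|c-c'|\le2(1+D)\epsilon$.

Let $\Delta=d_H(X,X')$ and write $X'=e^s\hat X$ with $d_T(X,\hat X)=\Delta/2$. Since $c=\Gamma(X)$ and $c'=\Gamma'(\hat X)+s$, inequality (2.3) gives $|s|\le(2D+3)\epsilon+\Delta/2$. Thus $d_T(X,X')\le\Delta+(2D+3)\epsilon$, and $\Delta\le2\epsilon\,\kappa^H_{n,k}(D)$. ∎

## 3. Conditioning

### 3.1. Mathematical preliminaries

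Fix data of diameter at most $D$, and put $K=D+2$ and $\nu=\min(n,k)$. After a congruence, we may assume $F(I)=cI$. Evaluate all coefficients at $I$ and set $A_j=w_jm_jY_j/c$. Then
$$\sum_jA_j=I,\qquad\lambda_{\min}(A_j)=\frac{w_ja_j}c,\qquad\lambda_{\max}(A_j)=\frac{w_jb_j}c,\qquad\theta_j\ge\frac1K.\tag{3.1}$$

Consider a perturbation
$$Y_j(t)=Y_j+tY_j^{1/2}E_jY_j^{1/2}+o(t),\qquad 0\le E_j\le I,$$
and let $X(t)$ be the multiple of its mean with trace $n$. By Proposition 2.3, $(X(t)-I)/t$ is bounded as $t\downarrow0$. We call any of its limit points $H$ a *response*. This notion does not require the extreme eigenvalues to be simple.

**Lemma 3.1.** *The constant $\kappa^H_{n,k}(D)$ is at most the supremum of $\operatorname{osc}H$ over responses at data of diameter at most $D$. It is at least the supremum over responses at data of diameter less than $D$.*

*Proof.* Along a sequence defining $H$, we have $d_H(I,X(t))=t\operatorname{osc}H+o(t)$ and $d_H(Y_j,Y_j(t))\le t+o(t)$. This gives the second claim.

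For the first, take $\mathcal Y,\mathcal Y'$ of diameter at most $D$, scaled so that $Y_j\le Y_j'\le e^\epsilon Y_j$. Join them by the Riemannian geodesics $Y_j(s)=Y_j\#_sY_j'$. Since $\#_s$ is monotone and jointly homogeneous [4], the diameter stays at most $D$. Also $0\le\dot Y_j(s)\le\epsilon Y_j(s)$. The curve of means is Lipschitz for $d_H$, and its upper right metric derivative is everywhere at most $\epsilon\sup\operatorname{osc}H$. Integrating proves the claim. ∎

**Lemma 3.2** (Linearization). *For every response $H$ there are orthonormal pairs $u_j,v_j$ of eigenvectors of $A_j$, for its smallest and largest eigenvalues respectively, with the following property. Put*
$$\omega_j(S)=\theta_ju_j^TSu_j+(1-\theta_j)v_j^TSv_j,\qquad h_j=\omega_j(H),$$
$$S_j=E_j-\omega_j(E_j)I,\qquad G_j=A_j^{1/2}S_jA_j^{1/2},\qquad G=\sum_jG_j .$$
*Then $\|G\|\le1$, and for some $\gamma\in[-1,1]$,*
$$H+\gamma I=\sum_jh_jA_j+G.\tag{3.2}$$

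*Proof.* Work along a sequence on which $X(t)=I+tH+o(t)$. First-order perturbation of a possibly multiple eigenvalue gives
$$\log\beta_j(t)=\log\beta_j+t\,v_j^T(E_j-H)v_j+o(t),$$
where $v_j$ maximizes this quadratic form over the unit vectors in the top eigenspace of $Y_j$. The same holds for $\alpha_j$, with a minimizer $u_j$ in the bottom eigenspace. These vectors are orthogonal if $R_j>0$. If $R_j=0$, they are extreme eigenvectors of $E_j-H$ and can be chosen orthogonal.

By (2.1), $\log m_j$ changes by $t\,\omega_j(H-E_j)+o(t)$. Expanding the eigenvector equation gives (3.2), where $\gamma$ is the first-order change in $\log c$, which exists by taking traces. Since $\|S_j\|\le1$, we have $-A_j\le G_j\le A_j$, so $\|G\|\le1$. The spectrum of $\sum_jh_jA_j$ lies between the extreme eigenvalues of $H$. Comparing extreme eigenvalues in (3.2) now gives $|\gamma|\le1$. ∎

Applying $\omega_i$ to (3.2) gives a second form of the equation, this time in $\mathbb R^k$:
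$$h+\gamma\mathbf 1=Qh+g,\qquad Q_{ij}=\omega_i(A_j),\quad g_i=\omega_i(G).\tag{3.3}$$
The matrix $Q$ is stochastic, and $\operatorname{osc}h\le\operatorname{osc}H\le\operatorname{osc}h+2$. We use (3.2) when $n$ is small and (3.3) when $k$ is small. We also record that
$$|v_j^TS_jv_j|\le\theta_j,\qquad\theta_j\lambda_{\max}(A_j)\le \frac{w_j}c,\qquad\sum_j\lambda_{\max}(A_j)\le\nu.\tag{3.4}$$
The last inequality holds because $A_j\le I$ and $\sum_j\operatorname{tr}A_j=n$.

**Lemma 3.3.** *Let $\bar R=\sum_jw_jR_j$ and $\rho=\min(D/2,\bar R)$. Then*
$$\operatorname{osc}H\le2e^\rho\|G\|,\qquad\operatorname{osc}h\le2e^\rho\|g\|_\infty,\qquad\frac1c\le\frac{2\nu}{1+\rho}.$$

*Proof.* Differentiating (2.2) gives $\operatorname{osc}\sum_jh_jA_j\le\tau\operatorname{osc}h$, and $1-\tau\ge e^{-D/2}$. Subtracting $\lambda_{\min}(A_j)I$ from each $A_j$ gives the further bound
$$\operatorname{osc}\sum_jh_jA_j\le\Bigl(1-\sum_j\lambda_{\min}(A_j)\Bigr)\operatorname{osc}h.\tag{3.5}$$
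Put $\bar a=\sum_jw_ja_j$. By Lemma 2.2 and the convexity of $a$,
$$\sum_j\lambda_{\min}(A_j)=\frac{\bar a}c\ge\frac{\bar a}{\bar a+\bar R}\ge\frac{a(\bar R)}{b(\bar R)}=e^{-\bar R}.$$
Thus $\operatorname{osc}(Qh)\le\operatorname{osc}\sum_jh_jA_j\le(1-e^{-\rho})\operatorname{osc}h$. The first two claims follow from (3.2) and (3.3). For the third, (3.4) gives $\nu c\ge\sum_jw_jb_j\ge\max(1,\bar R)$. ∎

### 3.2. Upper bounds

Each coefficient $m_j$ depends on two eigenvalues, and it gives weight at least $1/K$ to each. This prevents an extreme value of the response from being far from all the others. Denote the eigenvalues of $H$ by $\lambda_1\ge\dots\ge\lambda_n$, and order the data so that $h_1\ge\dots\ge h_k$.

**Lemma 3.4** (Pairing). *The gaps $\lambda_1-\lambda_2$ and $\lambda_{n-1}-\lambda_n$ are at most $2K$. The gaps $h_1-h_2$ and $h_{k-1}-h_k$ are at most $4K$. In particular, $\operatorname{osc}H\le8K+2$ when $\nu=3$.*

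*Proof.* We treat the upper gaps; the lower ones are symmetric. Since $u_j,v_j$ are orthonormal and $1/K\le\theta_j\le\frac12$,
$$h_j\le(1-\theta_j)\lambda_1+\theta_j\lambda_2\le\lambda_1-(\lambda_1-\lambda_2)/K .$$
On the other hand, (3.2) gives $\lambda_1\le\max_jh_j+2$. Hence $\lambda_1-\lambda_2\le2K$.

If $\lambda_{\min}(A_1)\ge\frac12$, then (3.2) and (3.5) give $\operatorname{osc}h\le\operatorname{osc}H\le4$. Otherwise $1-Q_{11}\ge\theta_1u_1^T(I-A_1)u_1\ge1/(2K)$, and (3.3) gives
$$2\ge h_1-(Qh)_1\ge(1-Q_{11})(h_1-h_2).\qquad∎$$

When $\nu=4$, the middle gap can be exponentially large. We show that the data are then rigid enough to make the forcing term small.

**Proposition 3.5.** *If $\nu=4$, then $\operatorname{osc}H=O\bigl(e^{D/2}/(1+D)\bigr)$.*

*Proof.* Let $\Lambda$ be $\lambda_2-\lambda_3$ if $n=4$, and $h_2-h_3$ otherwise. If $\Lambda\le K^4$, Lemma 3.4 gives $\operatorname{osc}H=O(K^4)$, which suffices. Assume from now on that $\Lambda>K^4$.

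*The case $n=4$.* Let $\Pi$ be the orthogonal projection onto the top two eigenvectors of $H$, and let $\Pi'=I-\Pi$. From $\lambda_1I-H\ge\Lambda\Pi'$ we get $\lambda_1-h_j\ge\Lambda\,\omega_j(\Pi')$. By (3.2) and Lemma 3.4,
$$\Lambda\sum_j\omega_j(\Pi')\operatorname{tr}(\Pi A_j)\le\operatorname{tr}\Bigl(\Pi\bigl(\lambda_1I-\textstyle\sum_jh_jA_j\bigr)\Bigr)\le\lambda_1-\lambda_2+4\le4K.\tag{3.6}$$
The same bound holds with $\Pi$ and $\Pi'$ exchanged.

Let $\mu_j$ be the second largest eigenvalue of $A_j$, with unit eigenvector $z_j$ orthogonal to $u_j$ and $v_j$. Computing $\operatorname{tr}\Pi'=2$ in an orthonormal basis containing these three vectors shows that
$$|\Pi'u_j|^2+|\Pi'v_j|^2\ge1-|\Pi'z_j|^2=|\Pi z_j|^2 .$$
Hence $\omega_j(\Pi')\operatorname{tr}(\Pi A_j)\ge\mu_j|\Pi z_j|^4/K$, and likewise with the projections exchanged. Since $|\Pi z_j|^4+|\Pi'z_j|^4\ge\frac12$, adding the two versions of (3.6) gives
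$$\sum_j\mu_j\le16K^2/\Lambda\le16/K^2 .$$

Write $A_j^{1/2}$ as $\lambda_{\max}(A_j)^{1/2}v_jv_j^T$ plus a matrix of norm $\mu_j^{1/2}$. By (3.4),
$$\|G_j\|\le w_j/c+3\bigl(\lambda_{\max}(A_j)\,\mu_j\bigr)^{1/2}.$$
Summing and using the Cauchy–Schwarz inequality yields $\|G\|\le1/c+24/K$.

*The case $k=4$.* Let $\{i,l\}=\{1,2\}$. By (3.3) and Lemma 3.4,
$$\Lambda\,\omega_l(A_3+A_4)\le h_1-(Qh)_l\le4K+2\le5K.$$
Thus $u_l^T(A_3+A_4)u_l\le5K^2/\Lambda\le5/K$. Since $u_l^TA_lu_l\le w_l/c$, we obtain
$$\lambda_{\max}(A_i)\ge u_l^TA_iu_l\ge1-w_l/c-5/K.$$
By (3.4), $Q_{ii}\ge\lambda_{\max}(A_i)-w_i/c$. Hence $1-Q_{ii}\le1/c+5/K$. The symmetric argument gives the same bound for $i=3,4$.

Since $\omega_i(S_i)=0$, we have
$$\omega_i(G_i)=(1-\theta_i)\bigl(\lambda_{\max}(A_i)-\lambda_{\min}(A_i)\bigr)v_i^TS_iv_i,$$
which has absolute value at most $1/c$ by (3.4). For $j\ne i$ we have $|\omega_i(G_j)|\le Q_{ij}$. Therefore $\|g\|_\infty\le2/c+5/K$.

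In both cases, Lemma 3.3 and $K\ge1+\rho$ give $\operatorname{osc}H=O(e^\rho/(1+\rho))$. This function of $\rho$ is increasing, and $\rho\le D/2$. ∎

### 3.3. Lower bounds

Our examples are diagonal. They extend to larger $n$ by repeating a diagonal entry, and to larger $k$ by dividing a weight between copies of one matrix.

**Proposition 3.6.** *We have $\sup_{n,k}\kappa^H_{n,k}(D)\ge e^{D/2}$. Moreover, $\kappa^H_{n,k}(D)$ is at least*
$$1\ \ (\nu\ge2),\qquad\frac D{15}\ \ (\nu\ge3),\qquad\frac{e^{D/2}}{2D+8}\ \ (\nu\ge4),\qquad\frac{e^{D/2}}{12}\ \ (\nu\ge5).$$

*Proof.* Taking all data equal gives the bound $1$, and settles $D=0$. For $D>0$ we exhibit responses and apply Lemma 3.1.

*Three matrices.* Take equal weights, $R_1=R_2=R$, $R_3=3R/2$, and $Y_j=a_jI+R_jZ_j$, where
$$Z_1=\operatorname{diag}(1,\tfrac12,0),\qquad Z_2=\operatorname{diag}(\tfrac12,1,0),\qquad Z_3=\operatorname{diag}(0,0,1).$$
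Then $m_j(I)=1$ and $\sum_jY_j=CI$ with $C=2a_1+a_3+3R/2$. Thus $I$ is an eigenvector of $F$. The diameter is at most $5R/2$.

Choose $E_1=\operatorname{diag}(0,1,0)$, $E_2=\operatorname{diag}(1,0,0)$, and $E_3=0$. By symmetry, $H=\operatorname{diag}(x,x,x')$. Subtracting the third diagonal entry of (3.2) from the first gives
$$C(x-x')=\tfrac{3R}2(1-\theta_1-\theta_3)(x-x')+a_1+\tfrac R2 .$$
Since $R_j\theta_j=1-a_j$, we find $x-x'=(R+2a_1)/(5+a_1)\ge R/6$. Let $R\uparrow2D/5$.

*Two blocks.* Let $0<R<D/2$, $\delta=e^{-R}$, and $\delta<\sigma<1$. Choose $y\in\mathbb R^p$ and $y'\in\mathbb R^q$ with the same average $s$. Each is to have one entry $1$, one entry $\delta$, and all other entries strictly in between. The data consist of two families:

- the $p$ matrices $\operatorname{diag}(\tilde y,\sigma\mathbf 1_q)$, where $\tilde y$ is a cyclic shift of $y$, each of weight $1/(2p)$;
- the $q$ matrices $\operatorname{diag}(\sigma\mathbf 1_p,\tilde y')$, where $\tilde y'$ is a cyclic shift of $y'$, each of weight $1/(2q)$.

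The diameter is at most $2R$. All the $m_j(I)$ coincide and $\sum_jw_jY_j=\frac12(s+\sigma)I$. So $I$ is an eigenvector, and $A_j=2w_jY_j/(s+\sigma)$.

For perturbations that respect the cyclic symmetries, $H$ and $G$ are scalar on each block, say with values $x,x'$ and $f,f'$. Both extreme eigenvectors of a matrix lie in the block of its own family. Hence $h_j=x$ in the first family and $h_j=x'$ in the second, and (3.2) gives
$$x-x'=\frac{(s+\sigma)(f-f')}{2\sigma}.\tag{3.7}$$

First let $p=q=2$. Take $E_j=v_jv_j^T$ in the first family and $E_j=0$ in the second. With $\theta=\theta(R)$,
$$(s+\sigma)(f-f')=\tfrac12\bigl(\theta-(1-\theta)\delta\bigr)+(1-\theta)\sigma\ge\theta/2 .$$
Letting $\sigma\downarrow\delta$ and $R\uparrow D/2$ gives the bound for $\nu\ge4$.

For general $p,q$, let $P_j$ be the projection onto the coordinates in the block of the family of $Y_j$ at which $Y_j$ is neither $1$ nor $\delta$. Take $E_j=P_j$ in the first family and $E_j=I-P_j$ in the second. Then $S_j=P_j$ and $S_j=-P_j$ respectively, and (3.7) becomes
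$$x-x'=\frac{2s-(1+\delta)(1/p+1/q)}{2\sigma}.$$
For $(p,q)=(3,2)$ and $s=(1+\delta)/2$, this equals $(1+\delta)/(12\sigma)$. For $p=q\to\infty$ and $s\to1$, it tends to $1/\sigma$. Letting $\sigma\downarrow\delta$ and $R\uparrow D/2$ proves the two remaining claims. ∎

### 3.4. The four regimes

We now combine these estimates into our main result.

**Theorem 3.7** (Conditioning). *For every $D\ge0$,*
$$\sup_{n,k}\kappa^H_{n,k}(D)=e^{D/2}.$$
*Moreover, uniformly in $n,k\ge2$ and $D\ge0$,*
$$\kappa^H_{n,k}(D)\asymp\kappa^T_{n,k}(D)\asymp\begin{cases}1&\text{if }\min(n,k)=2,\\[2pt]1+D&\text{if }\min(n,k)=3,\\[2pt]e^{D/2}/(1+D)&\text{if }\min(n,k)=4,\\[2pt]e^{D/2}&\text{if }\min(n,k)\ge5.\end{cases}$$

*Proof.* The lower bounds follow from Propositions 3.6 and 2.4. The upper bound $e^{D/2}$ is Proposition 2.3. The upper bounds for $\kappa^H$ when $\nu=3,4$ follow from Lemmas 3.1 and 3.4 and Proposition 3.5. For $\nu\ge3$, Proposition 2.4 transfers these bounds to $\kappa^T$.

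If $k=2$, the mean is $Y_1*_{w_2}Y_2$. By [18, Theorems 1.1 and 1.2], this is $1$-Lipschitz in each argument for $d_H$, and $2$-Lipschitz in each argument for $d_T$.

If $n=2$, the affine function $y\mapsto m_jy-a_j+\log\alpha_j$ agrees with $\log y$ on the whole spectrum $\{\alpha_j,\beta_j\}$ of $Y_jX^{-1}$. Hence (1.1) is the Karcher equation $\sum_jw_j\log(X^{-1/2}Y_jX^{-1/2})=0$. Its solution is monotone and jointly homogeneous in the data [12], and is therefore nonexpansive in both metrics. ∎

*Remark 3.8.* Only the example with five matrices uses unequal weights. For instance, the ordinary inductive mean of four diagonal $4\times4$ matrices, each with spectral condition number $10^6$, can amplify relative errors by more than $10^4$. For the $3\times3$ matrices of diffusion tensor imaging, the amplification is at most linear in $D$, however many matrices are averaged.

## 4. Complexity

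By Lemma 2.2, iterating $F$ converges to the ray of the mean with ratio $\tanh(D/4)$. This is adequate for clustered data. In general, however, $D$ can be as large as the bit length of the entries, and the resulting bound on the number of steps is exponential.

### 4.1. Computation in polynomial time

We use the following two results. The second is due to OpenAI, and we take it from Fearnley's recent account. Only part 2 of Theorem 4.2 depends on it.

**Theorem 4.1** ([7] and [9, Theorem 4.1]). *Let $\Phi:[0,1]^k\to[0,1]^k$ be a $(1-\lambda)$-contraction in the sup norm, and let $0<\eta\le\frac12$. A point $y$ with $\|\Phi(y)-y\|_\infty\le\eta$ can be found*

1. *with $O(k^2\log(1/(\lambda\eta)))$ evaluations of $\Phi$;*
2. *in time polynomial in $k$, $\log(1/(\lambda\eta))$, and the length of the description of $\Phi$, if $\Phi$ takes rational values at rational points and can be evaluated in polynomial time.*

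**Theorem 4.2** (Computation). *Let $0<\epsilon\le\frac12$. A matrix within Thompson distance $\epsilon$ of $M_w(\mathcal Y)$ can be found*

1. *from $O\bigl(k^3(D+\log(1/\epsilon))\bigr)$ extreme generalized eigenvalues of pairs of positive linear combinations of the data, where $D$ bounds the diameter;*
2. *in time polynomial in the input length and $\log(1/\epsilon)$, if the data are rational.*

*Proof.* Let $B\ge1$ be an integer with $d_T(Y_i,Y_j)\le B$ for all $i,j$. For rational data, $B$ can be taken polynomial in the input length. For part 1, joint homogeneity allows us to rescale so that $d_T(Y_1,Y_j)\le D/2$, and then $B\le D+1$. The Hilbert diameter is at most $2B$.

We work with the $k$ coefficients instead of the matrix. Define $\Psi:\mathbb R^k\to\mathbb R^k$ by
$$\Psi_j(y)=\log m_j\bigl(T(e^{y})\bigr).$$
This map is order-preserving and commutes with the addition of constants, so it is nonexpansive in the sup norm. By (2.2), it contracts the seminorm $\operatorname{osc}$ by a factor at most $1-e^{-B}$. The definition of $B$ gives $\|\Psi(0)\|_\infty\le B$ and $\operatorname{osc}\Psi(y)\le B$ for all $y$. If $X$ is the mean and $y^*=\log m(X)$, then $\Psi(y^*)-y^*$ is constant.

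For $0<\lambda\le\frac12$, the map $(1-\lambda)\Psi$ is a contraction of the cube $\|y\|_\infty\le2B/\lambda$. Suppose that
$$\|(1-\lambda)\Psi(y)-y\|_\infty\le3\lambda.\tag{4.1}$$
Then $\operatorname{osc}(\Psi(y)-y)\le(B+6)\lambda$, and so
$$\operatorname{osc}(y-y^*)\le\Delta:=e^B(B+6)\lambda .$$
Hence $\hat X=T(e^{y-y_1\mathbf 1})$ satisfies $d_H(\hat X,X)\le\Delta$. We output
$$\exp\bigl(\hat c-\Gamma(\hat X)\bigr)\hat X,\qquad\hat c=\lambda_{\max}\bigl(F(\hat X)\hat X^{-1}\bigr).$$
This depends only on the ray of $\hat X$, so in estimating the error we may assume $d_T(\hat X,X)\le\Delta/2$. Then $|\log\hat c-\log c|\le\Delta$ by Lemma 2.2, and $|\Gamma(\hat X)-c|\le\Delta/2$ by (2.3). For $\Delta\le1$, the output is therefore within Thompson distance $O(B\Delta)$ of $X$. A power of two $\lambda$ with $\log(1/\lambda)=O(B+\log(1/\epsilon))$ suffices. Rescaling the cube and applying Theorem 4.1(1) proves part 1, since one evaluation of $\Psi$ uses $2k$ eigenvalues.

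For part 2, we need an exact contraction with rational values. The map $\Psi$ can be approximated to any prescribed number of bits in polynomial time. Indeed, after subtracting $\max_iy_i$ from $y$, the matrix $T(e^y)$ is within Thompson distance $B+\log(1/\min_jw_j)$ of each datum, so polynomial working precision suffices. Let $\hat\Psi$ be a deterministic rational approximation with error at most $\lambda^2/(4k)$, and form the standard simplicial interpolant
$$\tilde\Psi(y)=\int_0^1\hat\Psi\bigl(\lambda\lfloor y/\lambda+s\mathbf 1\rfloor\bigr)\,ds.$$
For rational $y$ this is a rational convex combination of at most $k+1$ values, and $\|\tilde\Psi-\Psi\|_\infty\le2\lambda$.

The interpolant of $\Psi$ itself is order-preserving and commutes with the addition of constants, so it is nonexpansive. The interpolant of $\hat\Psi-\Psi$ is $\lambda/2$-Lipschitz, because the grid points for $y$ and $y'$ differ only on a set of $s$ of measure at most $k\|y-y'\|_\infty/\lambda$. Thus $(1-\lambda)\tilde\Psi$ is a $(1-\lambda/2)$-contraction of the same cube. A point that it moves by at most $\lambda$ satisfies (4.1), and Theorem 4.1(2) finds one in polynomial time. ∎

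### 4.2. Stochastic games

The appearance of sup-norm contractions reflects the structure of the mean. For diagonal data, the two extreme eigenvalues compute a minimum and a maximum, and we now use them as the two players of a game.

A *simple stochastic game* [8] has $N$ vertices, among them two sinks $0$ and $1$. Every other vertex $i$ has two successors $l,l'$, possibly equal but different from $i$, and has type max, min, or average. We make the usual assumption that the game is *stopping*: however one successor is selected at each max and min vertex, a sink is reachable from every vertex. The *value* $V\in[0,1]^N$ is the unique vector with $V_0=0$ and $V_1=1$ for which each other $V_i$ is the maximum, minimum, or average of $V_l$ and $V_{l'}$, according to type.

If $V'$ satisfies these equations up to an error $\zeta$, then
$$\|V'-V\|_\infty=O(N2^N\zeta).\tag{4.2}$$
To see this, select successors optimal for $V'$ at max vertices and optimal for $V$ at min vertices. The resulting Markov chain $P$ satisfies $V'-V\le\zeta+P(V'-V)$ off the sinks, and its expected absorption time is at most $N2^N$. The opposite inequality is symmetric.

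**Theorem 4.3** (Games as means). *Let $\ell=\log(5/4)$. Given a stopping game with $N$ vertices and an integer $r\ge1$ in unary, one can construct in logarithmic space a list of $O(N)$ diagonal SPD matrices of size $O(N)$, with rational entries of $O(N+r)$ bits, whose inductive mean $X$ satisfies*
$$\bigl|\log(X_{ii}/X_{00})-\ell\,V_i\bigr|\le2^{-r}\quad\text{for every vertex }i.$$

*Proof.* Let $\delta=e^{-R}=2^{-C(N+r)}$, where $C$ is a sufficiently large absolute integer. We use one coordinate for each vertex, and three further coordinates $p,p',q$ for each min vertex. For a coordinate $i$ and a nonempty set $S$ not containing $i$, let $[i\,|\,S]$ be the diagonal matrix with entry $1$ at $i$, entries $\delta$ on $S$, and $3\delta$ elsewhere. The data and their relative weights are as follows.

- *Sinks:* $[1\,|\,0]$ with its entry $\delta$ replaced by $4\delta/5$, and $[0\,|\,1]$ with its entry $\delta$ replaced by $5\delta/4$, each of weight $2$.
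- *Max vertex $i$:* $[i\,|\,\{l,l'\}]$ of weight $2$.
- *Average vertex $i$:* $[i\,|\,l]$ and $[i\,|\,l']$, each of weight $1$.
- *Min vertex $i$:* $[p\,|\,l]$ and $[p'\,|\,l']$ of weight $1$, $[i\,|\,q]$ of weight $2$, and $[q\,|\,i]$ of weight $3/2$. We add one matrix of weight $1$ with entries $1$ at $p$ and $p'$, $\frac12$ at $q$, $\delta$ at $i$, and $3\delta$ elsewhere.

Doubling the weights gives the multiplicities in the list. We compute $F$ with the relative weights, which does not affect its eigenray.

*Step 1: the equations.* For $X=\operatorname{diag}(e^x)$, let $U(x)$ be the diagonal of $F(X)X^{-1}$. A datum contributes its weight times $b_jY_jX^{-1}/\beta_j$.

Suppose $\operatorname{osc}x\le\frac12$. Since $e^{1/2}<2$ and $\frac54e^{1/2}<3$, the largest and smallest entries of $Y_jX^{-1}$ occur among the largest and smallest entries of $Y_j$, respectively. Also $R_j=R+O(1)$, so $b_j=R_j+O(R\delta)$. It follows that $U(x)=W(x)+O(NR\delta)$, where
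$$W_0=2(R-\ell+x_1-x_0),\qquad W_1=2(R+\ell+x_0-x_1),$$
$$W_i=2\bigl(R+\max(x_l,x_{l'})-x_i\bigr)\ \text{ at max vertices},$$
$$W_i=2R+x_l+x_{l'}-2x_i\ \text{ at average vertices}.$$
At a min vertex, with $\mu=\min(x_p,x_{p'})$,
$$\begin{aligned}W_i&=2(R+x_q-x_i),\\W_q&=\tfrac32(R+x_i-x_q)+\tfrac12(R+x_i-\mu)e^{\mu-x_q},\\W_p&=R+x_l-x_p+(R+x_i-\mu)e^{\mu-x_p},\end{aligned}$$
and $W_{p'}$ is given by the analogous formula.

*Step 2: approximate solutions give the value.* Suppose $\operatorname{osc}x\le\frac12$ and $\operatorname{osc}W(x)\le\zeta$. Since $W_0+W_1=4R$, all entries of $W$ equal $2R+O(\zeta)$. Thus $x_1-x_0=\ell+O(\zeta)$, and the max and average equations hold up to $O(\zeta)$.

At a min vertex, the equation for $W_i$ gives $x_i=x_q+O(\zeta)$. With $y=x_q-\mu$, the equation for $W_q$ then reads $(R+y)e^{-y}=R+O(\zeta)$. The left side has derivative at most $-1$ on $[-\frac12,\frac12]$ when $R\ge4$, so $y=O(\zeta)$. The equation for $W_p$ becomes
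$$x_l-\mu=\chi(x_p-\mu)+O(\zeta),\qquad\chi(z)=z+R(1-e^{-z}),$$
and similarly for $p'$.

We have $\chi(0)=0$ and $\chi(z)\ge z$ for $z\ge0$. Both $x_p-\mu$ and $x_{p'}-\mu$ are nonnegative, and one of them vanishes. Therefore $\min(x_l,x_{l'})=x_i+O(\zeta)$, and the three extra coordinates lie within $O(\zeta)$ of the range of the vertex coordinates. By (4.2),
$$x_i-x_0=\ell V_i+O(N2^N\zeta)\ \text{ at every vertex},\qquad\operatorname{osc}x\le\ell+O(N2^N\zeta).\tag{4.3}$$

*Step 3: locating the mean.* Define $x^{(0)}$ by $x_i=\ell V_i$ at the vertices. At each min vertex set
$$x_q=x_i,\qquad x_p=x_i+\chi^{-1}(x_l-x_i),\qquad x_{p'}=x_i+\chi^{-1}(x_{l'}-x_i).$$
All coordinates lie in $[0,\ell]$, and $W(x^{(0)})=2R\mathbf 1$.

Let $x^{(s)}$ be the logarithm of the diagonal of the $s$-th iterate of $F$ from $\operatorname{diag}(e^{x^{(0)}})$. By Lemma 2.2,
$$\operatorname{osc}(x^{(s+1)}-x^{(s)})=\operatorname{osc}\log U(x^{(s)})\le\operatorname{osc}\log U(x^{(0)})=O(N\delta).$$
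If $\operatorname{osc}x^{(s)}\le\frac12$, then the entries of $U(x^{(s)})$ are $O(R)$, so Step 2 applies with $\zeta=O(NR\delta)$. Since $\ell<\frac14$ and $C$ is large, (4.3) gives $\operatorname{osc}x^{(s)}\le\frac14$, and hence $\operatorname{osc}x^{(s+1)}\le\frac12$.

By induction, (4.3) holds for every iterate, with error $O(N^22^NR\delta)\le2^{-r}$. The iterates converge projectively to the mean, which proves the theorem. ∎

**Corollary 4.4.** *Approximating the inductive mean of diagonal rational matrices within Thompson distance $1/20$ is P-hard under logarithmic-space reductions.*

*Proof.* A monotone Boolean circuit with its input is an acyclic game without average vertices, and evaluating it is P-complete [10]. Take $r=7$. The approximation determines $\ell V_i\in\{0,\ell\}$ with error at most $1/10+2^{-7}<\ell/2$. ∎

Thus, unless $\mathrm P=\mathrm{NC}$, the mean cannot be approximated in polylogarithmic parallel time with polynomially many processors. By comparison, the Riemannian mean of diagonal matrices is their entrywise geometric mean.

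## 5. A stable mean in closed form

Both the instability and the hardness come from feedback in (1.1), whose coefficients depend on the unknown $X$. For two matrices, the eigenvalues of $Y_jX^{-1}$ that enter the equation are known in advance. We use the same expressions for any number of matrices. Put
$$\bar\alpha_j=\prod_i\lambda_{\min}(Y_jY_i^{-1})^{w_i},\qquad\bar\beta_j=\prod_i\lambda_{\max}(Y_jY_i^{-1})^{w_i},\qquad r_j=\frac12\log\frac{\bar\beta_j}{\bar\alpha_j},$$
and define
$$\widetilde M_w(\mathcal Y)=\Bigl(\sum_jw_j\,r_j\coth r_j\Bigr)^{-1}\sum_j\frac{w_j}{L(\bar\alpha_j,\bar\beta_j)}\,Y_j.\tag{5.1}$$
This requires $k(k-1)$ extreme generalized eigenvalues, which can be computed independently of one another.

**Theorem 5.1** (Properties). *The mean $\widetilde M_w$ has the following properties.*

1. *It is a positive linear combination of the data.*
2. *It is invariant under permuting the weighted data and under dividing a weight between copies of a matrix. It is equivariant under congruence and jointly homogeneous.*
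3. *$\widetilde M_w(Y_1,Y_2)=Y_1*_{w_2}Y_2$.*
4. *On all of $(\mathbb S^n_{++})^k$, it is $3$-Lipschitz for $d_H$ and $5$-Lipschitz for $d_T$, with respect to the largest distance between corresponding data.*

*Proof.* Property 1, the two invariances, and congruence equivariance are immediate from (5.1). Replacing each $Y_j$ by $c_jY_j$ multiplies $\bar\alpha_j$ and $\bar\beta_j$ by $c_j/\prod_ic_i^{w_i}$, which gives joint homogeneity.

For property 3, let $X=Y_1*_{w_2}Y_2=Y_2*_{w_1}Y_1$. By the formula for the geodesic, the extreme eigenvalues of $XY_1^{-1}$ are the $w_2$-th powers of those of $Y_2Y_1^{-1}$, and symmetrically for $XY_2^{-1}$. Hence $\alpha_j=\bar\alpha_j$ and $\beta_j=\bar\beta_j$ at $X$. Since $\lambda_{\min}(Y_jY_i^{-1})=1/\lambda_{\max}(Y_iY_j^{-1})$, we have $\sum_jw_j\log(\bar\alpha_j\bar\beta_j)=0$. Therefore
$$\Gamma(X)=\sum_jw_j\bigl(a(2r_j)+r_j\bigr)=\sum_jw_jr_j\coth r_j .$$
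As $X$ solves (1.1), it equals (5.1).

For property 4, suppose first that $d_T(Y_j,Y_j')\le\epsilon$ for all $j$. Then $\log\bar\alpha_j$ and $\log\bar\beta_j$ change by at most $2\epsilon$, and so do $\log L(\bar\alpha_j,\bar\beta_j)$ and $r_j$. The matrix sum in (5.1) moves by at most $3\epsilon$ in $d_T$. The function $\log(r\coth r)$ is $1$-Lipschitz, so the scalar factor contributes at most $2\epsilon$.

For $d_H$, rescale so that $Y_j\le Y_j'\le e^\epsilon Y_j$. Each new term of the matrix sum then lies between $e^{-\epsilon}$ and $e^{2\epsilon}$ times the old one, which gives the constant $3$. ∎

*Remark 5.2.* Theorem 5.1 covers all five items of the properties theorem in [15], together with its corollaries on structure and sparsity. What is given up is the balance equation (1.1), and with it the description of the mean as the limit of the inductive process.

## 6. Conclusions

The inductive Thompson mean is the eigenvector of an order-preserving map in which each datum acts through both ends of a spectrum. This two-sided dependence limits its sensitivity to linear growth in the diameter when $\min(n,k)\le3$. From $\min(n,k)=4$ onward, the data can split into two almost independent groups, and the sensitivity becomes exponential, with optimal dimension-free constant $e^{D/2}$. The same dependence allows the mean to encode stochastic games, although it remains computable in polynomial time. When the data are widely spread and the aim is a structure-preserving average built from extreme eigenvalues, formula (5.1) provides one with a uniform stability guarantee.
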